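# Projection in Subspace-Constrained Quadratic Matrix Factorization: A Sharp Approximation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace-constrained quadratic matrix factorization repeatedly projects data onto the graph of a quadratic map. The available guarantees for this nonconvex step require small curvature or a nearby data point. We determine how well the step can be approximated at every distance. Suppose the curvature is at most one, let $v$ be the squared distance to the graph, and put

$$F(v)=\max_{0\le k<1}\Big\{\frac{v}{1-k^3}-\frac{k^3}{(1-k^2)^2}\Big\}.$$

We give a deterministic algorithm, polynomial in the input length and $1/\epsilon$, that finds a point of the graph at squared distance at most $(1+\epsilon)F(v)+\epsilon$. When the tangent and normal dimensions may grow, $F(v)$ is optimal for every $v>1$ in two senses. First, any fixed improvement forces a deterministic method to make at least $d-2$ Jacobian and Hessian queries in latent dimension $d$, whereas our query bound is independent of $d$. Second, under the exponential time hypothesis, no polynomial-time algorithm achieves a fixed improvement. The function $F$ equals $v$ on $[0,1]$, departs from $v$ at order $(v-1)^{5/2}$, and is asymptotic to $v^2/9$.

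## 1. Introduction

Quadratic matrix factorization replaces the linear subspace of a low-rank model by a curved surface. In the subspace-constrained model (SQMF) of Zhai and Li [1], this surface is

$$\{c+U\tau+V\mathcal A(\tau,\tau):\tau\in\mathbb R^d\},\qquad U^TU=I_d,\quad V^TV=I_s,\quad U^TV=0,$$

where $\mathcal A:\mathbb R^d\times\mathbb R^d\to\mathbb R^s$ is symmetric and bilinear. Both fitting and denoising require the point of the surface nearest to a sample $x$. Write $\phi=U^T(x-c)$ and $\psi=V^T(x-c)$. Up to an additive constant, the problem is

$$f^*=\min_{\tau\in\mathbb R^d}f(\tau),\qquad f(\tau)=\|\tau-\phi\|^2+\|\psi-\mathcal A(\tau,\tau)\|^2. \tag{1}$$

Zhai and Li propose gradient, Newton and surrogate methods for (1). They analyze the last one in a region where the surrogate is convex, and they observe that all three become less reliable as the noise grows. This raises the question of what any efficient method can guarantee far from the surface.

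Distance must be measured relative to curvature. We call an instance **normalized** if

$$\|\mathcal A(u,u)\|\le\tfrac12\|u\|^2\qquad\text{for all }u\in\mathbb R^d. \tag{2}$$

By Federer's criterion [17, Theorem 4.18], the surface then has reach at least one. If (2) is known with $\kappa/2$ in place of $1/2$, the rescaling

$$(\phi,\psi,\mathcal A)\mapsto(\kappa\phi,\kappa\psi,\mathcal A/\kappa),\qquad \tau\mapsto\kappa\tau \tag{3}$$

normalizes the instance and multiplies $f$ by $\kappa^2$. For normalized instances, the answer is given by

$$F(v)=\max_{0\le k<1}\Big\{\frac{v}{1-k^3}-\frac{k^3}{(1-k^2)^2}\Big\}. \tag{4}$$

Our contributions are threefold. First, we give a polynomial-time continuation method that reaches the value $(1+\epsilon)F(f^*)+\epsilon$ on every normalized instance (Theorem 1). Second, for every $v>1$ we construct instances with $f^*\le v$ on which a deterministic method using Jacobians and Hessians stays above $F(v)-\epsilon$ for $d-2$ queries (Theorem 2). This bound is unconditional and covers the three methods of [1]. Third, under the exponential time hypothesis (ETH), we show that no polynomial-time algorithm distinguishes $f^*\le v$ from $f^*>F(v)-\epsilon$, for any fixed $0<\epsilon<F(v)-v$ (Theorem 3). In both lower bounds, $d$ and $s$ grow.

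### 1.1 Related works

#### 1.1.1 Projection onto Quadratic Surfaces

**Local guarantees:** Zhai, Chen and Sun [2] introduced the symmetric surrogate method. They proved convergence to a stationary point when the iterates are bounded and the quadratic term is small. The counterparts for (1) are Lemma 1, Theorem 1 and Corollary 1 of [1]. The later papers [3, 4] change the loss function and use local descent.

**Exact algorithms:** The closest global result is due to Cifuentes, Agarwal, Parrilo and Thomas [5]; see also [6]. They show that a semidefinite relaxation finds the nearest point of a quadratic variety when the data point is close enough. For (1) and (2), their explicit bound covers $f^*<1$. Tractability in that range is therefore known, and the new part of our result is the range $f^*>1$. For fixed $s$, the algorithm of Grigoriev and Pasechnik [8] decides whether $f^*\le v$ in polynomial time, so $s$ must grow in Theorem 3. Tang, Khoo, Lai and Lim [7] find tractable regions, with hardness nearby, for quadratic programs on matrix manifolds. We know of no earlier matching approximation bounds for (1) beyond the reach.

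#### 1.1.2 Techniques

Our algorithm is a form of graduated non-convexity [9], combined with standard negative curvature steps [10]. Its analysis tracks a shrinking ball that contains the optimum, as geometric descent does for convex functions [11]. Theorem 2 uses the resisting oracle method [12].

Theorem 3 starts from the hardness of the best separable state problem, proved by Harrow and Montanaro [13] using [14]. The relation between that problem and trilinear forms is also in [13]. To our knowledge, its constant-gap version is not known to be NP-hard (see [15]), which is why we assume ETH.

The new ingredients are the inequality in Lemma 2 and the surfaces in Lemma 3, which are built from its equality case.

### 1.2 Paper Organization

Section 2 studies $F$ and gives the algorithm. Section 3 gives the two lower bounds. Section 4 draws consequences for the models of [1, 2], and Section 5 concludes. The longer proofs are in the Appendix.

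### 1.3 Notation

**Table 1. List of symbols.**

| Symbol | Description |
|---|---|
| $A_\tau$ | The $s\times d$ matrix with $A_\tau\xi=\mathcal A(\tau,\xi)$ |
| $\mathcal A^*(r)$ | The symmetric matrix with $\xi^T\mathcal A^*(r)\xi=\langle r,\mathcal A(\xi,\xi)\rangle$ |
| $H_f$ | The Hessian of $f$ |
| $N,\ \Delta$ | $N=1+k+k^2$ and $\Delta=(1-k)(1+k)^2$, for $0\le k<1$ |
| $t(k)$ | The squared radius $2k^2N/\Delta$ |

Norms of vectors are Euclidean, and norms of matrices are spectral unless stated otherwise. By polarization, (2) gives $\|2A_\tau\|\le\|\tau\|$. The Hessian is

$$H_f(\tau)=2I_d+8A_\tau^TA_\tau-4\mathcal A^*\big(\psi-\mathcal A(\tau,\tau)\big). \tag{5}$$

In the query model, an algorithm is given $\phi$ and $\psi$, and a **query** at $\tau$ returns $A_\tau$ and $H_f(\tau)$. These determine $f(\tau)$, $\nabla f(\tau)$, the Newton step, and the surrogate update of [1]. The output point counts as a query.

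## 2. Quadratic Projection at Arbitrary Distance

### 2.1 Properties of the Threshold

The expression in (4) tends to $-\infty$ as $k\to1$, so the maximum is attained. As a maximum of increasing affine functions, $F$ is increasing, convex and continuous.

**Proposition 1.** *The function $F$ has the following properties.*

1. *$F(v)=v$ for $0\le v\le1$, and $F(v)>v$ for $v>1$.*
2. *$F(v)-v\sim\frac43\big(\frac3{10}\big)^{5/2}(v-1)^{5/2}$ as $v\downarrow1$.*
3. *$\max\{v,v^2/9\}\le F(v)\le v+v^2/9$ for all $v\ge0$.*
4. *For $R\ge1$, $F$ is $2R$-Lipschitz on $[0,R]$.*

*Proof.* We have

$$F(v)-v=\max_{0\le k<1}k^3\Big[\frac v{1-k^3}-\frac1{(1-k^2)^2}\Big]. \tag{6}$$

The bracket is nonpositive for $v\le1$, because $1-k^3\ge(1-k^2)^2$. For $v>1$ it is positive at small $k$. This proves part 1.

For $v>1$, the maximizer lies in $(0,1)$, and differentiation gives

$$v=\frac{(3+k^2)N^2}{3(1+k)\Delta}=\frac{1+k^2/3}{1-k^2}\Big(1+\frac{k^2}{1+k}\Big)^2. \tag{7}$$

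The right side increases with $k$ and equals $1+\frac{10}3k^2+O(k^3)$. Substitution in (6) gives $F(v)-v=\frac43k^5+O(k^6)$, which proves part 2.

For part 3, put $X=1/(1-k)$. The bracket in (6) equals

$$\frac{vX}N-\frac{X^2}{(1+k)^2}\le\frac{v^2(1+k)^2}{4N^2}.$$

Since $k^3\le k^2$ and $k(1+k)/N\le2/3$, the upper bound follows. The expression in (4) is at least $vX/3-X^2/4$. For $v\ge3/2$, the choice $X=2v/3$ gives $v^2/9$. For smaller $v$, use $F(v)\ge v\ge v^2/9$.

Finally, convexity bounds every slope on $[0,R]$ by $(F(2R)-F(R))/R\le1+4R/9\le2R$. ∎

Table 2 lists some values. The last row is the approximation factor for the distance itself.

**Table 2. Rounded values of the threshold.**

| Distance $\sqrt v$ | 1 | 1.5 | 2 | 3 | 5 |
|---|---|---|---|---|---|
| $F(v)$ | 1 | 2.36 | 4.77 | 15.36 | 86.49 |
| $\sqrt{F(v)/v}$ | 1 | 1.02 | 1.09 | 1.31 | 1.86 |

### 2.2 Algorithm

The algorithm takes a tolerance $\epsilon\in(0,1]$ and a bound $v\ge\max\{1,f^*\}$. Theorem 1(b) removes the need for this bound.

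#### 2.2.1 Preconditioning

The Jacobian of the residual can be arbitrarily large when $\phi$ is large. We control it by adding a small penalty and changing variables. Set

$$\psi_0=\psi-\mathcal A(\phi,\phi),\quad L_0=2A_\phi,\quad \omega=\epsilon/v,\quad W=I_d+\omega L_0^TL_0,\quad y_0=\omega W^{-1}L_0^T\psi_0.$$

Completing the square gives a number $\gamma\ge\|y_0\|$ such that

$$\|y\|^2+\omega\|\psi_0-L_0y\|^2=\|W^{1/2}(y-y_0)\|^2+\gamma^2\qquad\text{for all }y.$$

Put $y(u)=y_0+W^{-1/2}u$ and $\tau(u)=\phi+y(u)$, and define

$$g(u)=f(\tau(u))+\omega\|\psi_0-L_0y(u)\|^2=\|u\|^2+\|r(u)\|^2, \tag{8}$$

where $r(u)=\big(\gamma,\ \psi-\mathcal A(\tau(u),\tau(u))\big)$. This residual has the exact expansion

$$r(u+\xi)=r(u)-J(u)\xi-\mathcal B(\xi,\xi),\qquad \|\mathcal B(\xi,\xi)\|\le\tfrac12\|\xi\|^2. \tag{9}$$

Here $J(u)\xi=(0,\,2A_{\tau(u)}W^{-1/2}\xi)$ and $\mathcal B(\xi,\xi)=(0,\,\mathcal A(W^{-1/2}\xi,W^{-1/2}\xi))$. The bound follows from (2) and $W\succeq I_d$.

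#### 2.2.2 Continuation

For $0<k<1$, define

$$g_k(u)=\|u\|^2+(1-k^2)\|r(u)\|^2.$$

The algorithm runs gradient descent on $g_k$ while slowly decreasing $k$, so that the normal residual gradually gains weight. At each iterate, it also tests a direction of negative curvature of the full objective $g$. Let

$$h(u)=\max\{0,-\tfrac12\lambda_{\min}(H_g(u))\},$$

and let $e(u)$ be a unit eigenvector for the smallest eigenvalue of $H_g(u)$.

The schedule for $k$ is set through

$$t(k)=\frac{2k^2}{1-k^2}\Big(1+\frac{k^2}{1+k}\Big),$$

which increases from $0$ to $\infty$ on $[0,1)$. The factor in parentheses lies in $[1,3/2]$, so

$$\frac2{2+t(k)}\le1-k^2\le\frac3{t(k)}. \tag{10}$$

**Table 3. The continuation algorithm for the projection problem.**

> **Input:** A normalized instance $(\phi,\psi,\mathcal A)$, and numbers $v\ge1$ and $\epsilon\in(0,1]$.
>
> **Output:** A coordinate vector $\hat\tau$.
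>
> 1. Form $g$ as in (8). Set $R=4v$, $K=4/\sqrt\epsilon$, $\theta=\epsilon^2/(16K^2)$ and $\eta=\epsilon\theta/(486K^4)$. Start from $u=0$ and $T=R$.
> 2. Record the two candidates $u\pm\sqrt{2h(u)}\,e(u)$.
> 3. If $T\le\theta R$, go to step 6.
> 4. Solve $t(k)=T$. Update $u\leftarrow u-\eta\nabla g_k(u)$ and $T\leftarrow T-\eta\epsilon R$.
> 5. If $\|u\|\le2\sqrt R$, go to step 2.
> 6. Return $\hat\tau=\tau(\hat u)$, where $\hat u$ is the recorded candidate with the smallest value of $g$.

### 2.3 Theoretical Properties

The first lemma measures the gain from the candidates in step 2.

**Lemma 1.** *One of the points $u\pm\sqrt{2h(u)}\,e(u)$ has $g$-value at most $g(u)-h(u)^2$.*

*Proof.* Put $\xi=\sqrt{2h(u)}\,e(u)$. Averaging over the two signs cancels the odd terms of the quartic $g$. The average is

$$g(u)+\tfrac12\xi^TH_g(u)\xi+\|\mathcal B(\xi,\xi)\|^2\le g(u)-2h(u)^2+h(u)^2.\qquad∎$$

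The second lemma takes the place of convexity. It holds for every pair of points.

**Lemma 2.** *For all $u,\xi\in\mathbb R^d$ and $0<k<1$,*

$$g(u+\xi)-\langle\nabla g_k(u),\xi\rangle\ \ge\ (1-k^3)\Big[g(u)-h(u)^2+\frac{k^3}{(1-k^2)^2}\Big]-\frac{k}{2t(k)}\big(\|\xi\|^2-t(k)\big)^2.$$

The proof is in Appendix A. To see its use, let $u^*$ minimize $g$, with value $g^*$, and suppose $\|u^*-u\|^2=t(k)$. If $g(u)-h(u)^2\le F(g^*)$, Lemma 1 supplies a good candidate. Otherwise Lemma 2 gives $\langle\nabla g_k(u),u^*-u\rangle<0$, so a small gradient step moves toward $u^*$. Thus, until a good candidate appears, the iterate stays in a ball around $u^*$ that shrinks as $k$ decreases.

**Theorem 1.** *Consider a normalized instance, and let $\epsilon\in(0,1]$.*

*(a) If $v\ge\max\{1,f^*\}$, the algorithm in Table 3 makes $O(\epsilon^{-7})$ queries and returns $\hat\tau$ with*

$$f(\hat\tau)\le F(f^*)+34\epsilon v^2.$$

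*(b) Without a bound on $f^*$, one can deterministically find $\hat\tau$ with*

$$f(\hat\tau)\le(1+\epsilon)F(f^*)+\epsilon$$

*using $O(\epsilon^{-7}\log(2+f(\phi)))$ queries. For rational data, the running time is polynomial in the input length and $1/\epsilon$.*

The implied constants are absolute. The proof is in Appendix B.

## 3. Lower Bounds

Both lower bounds use one family of surfaces. The proofs for this section are in Appendices C–E.

### 3.1 A Family of Extremal Surfaces

Call a homogeneous quadratic map $C=(C_1,C_2):\mathbb R^m\to\mathbb R^m\times\mathbb R^{m'}$ **spherical** if $\|C(u)\|=\|u\|^2$ for all $u$. Its cubic form is

$$P(u)=\langle u,C_1(u)\rangle,\qquad \|P\|:=\max_{\|u\|=1}P(u)\in[0,1].$$

With $\tau=(\tau_0,u)\in\mathbb R\times\mathbb R^m$, consider the instance

$$\phi=(c_1,0),\qquad\psi=(c_2,0,0),\qquad\mathcal A(\tau,\tau)=\big(c_3\|u\|^2,\ \ c_4C_1(u)-c_5\tau_0u,\ \ c_4C_2(u)\big). \tag{11}$$

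It has $d=m+1$ and $s=1+m+m'$. Because $C$ is spherical, the objective depends on the direction of $u$ only through $P$.

**Lemma 3.** *For every $v>1$ and $\epsilon>0$, there are positive constants $c_1,\dots,c_5,\delta$, depending only on $v$ and $\epsilon$, such that (11) has the following properties for every spherical $C$.*

*(a) $\|\mathcal A(\tau,\tau)\|\le(\frac12-\delta)\|\tau\|^2$ for all $\tau$.*

*(b) If $\|P\|=1$, then $f^*\le v-\delta$.*

*(c) Every $\tau=(\tau_0,u)$ with $|P(u)|\le\delta\|u\|^3$ satisfies $f(\tau)\ge F(v)-\epsilon/2$.*

To improve on $F(v)$, an algorithm must therefore find a direction in which the cubic form is not small.

### 3.2 Query Complexity

Choosing $P(u)=\langle w,u\rangle^3$ for a hidden unit vector $w$ gives the first bound.

**Theorem 2.** *Let $v>1$, $\epsilon>0$, $d\ge3$ and $s=(d^2+d)/2$. For every deterministic query algorithm, there is a normalized instance with $f^*\le v$ on which each of the first $d-2$ queried points satisfies $f(\tau)>F(v)-\epsilon$. The norms of $\phi$ and $\psi$ depend only on $v$ and $\epsilon$.*

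The count is tight up to an additive constant, since queries at the $d$ basis vectors reveal $\mathcal A$. So, for fixed $v>1$ and $0<\epsilon<F(v)-v$, the deterministic query complexity on instances with $f^*\le v$ jumps at $F(v)$. It is $O(1)$ for the target $F(v)+\epsilon$ and $d+O(1)$ for the target $F(v)-\epsilon$.

### 3.3 Computational Complexity

We now allow the algorithm to read the whole tensor. ETH implies that 3-SAT with $n_c$ clauses cannot be solved in deterministic time $2^{o(n_c)}$ [16]. For a Hermitian matrix $0\preceq M\preceq I$ on $\mathbb C^n\otimes\mathbb C^n$, let

$$h_{\rm Sep}(M)=\max_{\|x\|=\|y\|=1}(x\otimes y)^*M(x\otimes y).$$

We use the following result, in which $M$ is the accepting operator of a two-prover protocol for 3-SAT.

**Theorem A (Harrow and Montanaro [13, Section 4]).** *Fix $\delta>0$. To each 3-SAT formula with $n_c$ clauses one can associate a matrix $0\preceq M\preceq I$ on $\mathbb C^n\otimes\mathbb C^n$ such that $h_{\rm Sep}(M)=1$ if the formula is satisfiable and $h_{\rm Sep}(M)\le\delta$ otherwise. Both $n$ and the time to compute $M$ to accuracy $1/\mathrm{poly}(n)$ are at most $\exp(\sqrt{n_c}\,\mathrm{polylog}\,n_c)$.*

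In Appendix E we construct a spherical map with $\|P\|=\sqrt{h_{\rm Sep}(M)}$. Together with Lemma 3, it gives the second bound.

**Theorem 3.** *Assume ETH. Fix $v>1$, $0<\epsilon<F(v)-v$ and $0<\nu<1$. No deterministic algorithm running in time $\exp(O((\log\ell)^{2-\nu}))$ on inputs of length $\ell$ distinguishes normalized rational instances with*

$$f^*\le v\qquad\text{from those with}\qquad f^*>F(v)-\epsilon.$$

*This holds even if $s\le(d^2+d)/2$ and $\|\phi\|,\|\psi\|$ are bounded in terms of $v$ and $\epsilon$. In particular, no deterministic polynomial-time algorithm finds $\tau$ with $f(\tau)\le F(v)-\epsilon$ on all normalized instances with $f^*\le v$.*

## 4. Applications

### 4.1 The Gradient, Newton and Surrogate Methods

All three methods of [1] are subject to Theorem 2. When started at $\phi$, they also fail to attain $F$. Take $d=s=1$, $\phi=0$, $\psi=(v+1)/2$ and $\mathcal A(\tau,\tau)=\tau^2/2$, with $v>1$. Then $f^*=v$, but all three methods remain at $\tau=0$, where

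$$f(0)=v+(v-1)^2/4.$$

By Proposition 1, the optimal guarantee has an excess of order $(v-1)^{5/2}$ near $v=1$, and its leading coefficient for large $v$ is $1/9$ instead of $1/4$.

### 4.2 The Regularized Model

The regularized projection problem of [1] minimizes

$$f(\tau)+\lambda\|\mathcal A(\tau,\tau)\|^2=\|\tau-\phi\|^2+\Big\|\frac{\psi}{\sqrt{1+\lambda}}-\sqrt{1+\lambda}\,\mathcal A(\tau,\tau)\Big\|^2+\frac{\lambda\|\psi\|^2}{1+\lambda}.$$

After the constant term is removed, this is (1) for the tensor $\sqrt{1+\lambda}\,\mathcal A$. For each fixed $\lambda\ge0$, the same threshold therefore applies to the remaining objective when that tensor is normalized.

### 4.3 The Role of the Subspace Constraint

In the unconstrained model of [2], the linear and quadratic parts need not be orthogonal. Unless $\mathrm P=\mathrm{NP}$, no finite function can then replace $F$ in a polynomial-time guarantee.

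**Proposition 2.** *For every fixed $B>0$, it is NP-hard to distinguish whether $\min_\tau\|x-L\tau-\mathcal B(\tau,\tau)\|^2$ is zero or at least $B$, even when $L^TL\succeq I$ and $\|\mathcal B(u,u)\|\le\frac12\|u\|^2$ for all $u$.*

*Proof.* We use the standard quadratic encoding of positive 1-in-3 SAT, which is NP-complete [18]. Take a residual $\tau_i-\tau_i^2/2$ for each variable and a residual $\tau_i+\tau_j+\tau_l-2$ for each clause. The conditions on $L$ and $\mathcal B$ hold, and a satisfying assignment gives a zero residual vector.

Conversely, suppose the residual vector has norm less than $1/4$. Then $|\tau_i||2-\tau_i|<1/2$, so each $\tau_i$ is within $1/2$ of $\{0,2\}$. After rounding, each clause sum is an even integer within $7/4$ of $2$, and hence equals $2$. Unsatisfiable formulas therefore have minimum at least $1/16$. Now take $\lceil16B\rceil$ disjoint copies. ∎

## 5. Conclusion

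Given a curvature bound, the function $F$ describes the worst-case accuracy of efficient projection in SQMF. It is attainable to any fixed tolerance at every distance. It is optimal for deterministic methods with a dimension-free query count, and, under ETH, for deterministic polynomial-time algorithms.

The results have three limitations. First, they concern the projection step and do not address global optimization of the whole factorization. Second, the lower bounds need growing $d$ and $s$, so they do not constrain the very small dimensions in the experiments of [1]. Third, the step size in Table 3 is chosen for the proof and is too conservative for practical use.

Natural next questions are the optimal dependence on $\epsilon$, the query threshold for randomized algorithms, and whether ETH can be replaced by $\mathrm P\ne\mathrm{NP}$.

## Appendix A. Proof of Lemma 2

Write $r=r(u)$, $h=h(u)$, $p=J(u)\xi$, $q=\mathcal B(\xi,\xi)$ and $\sigma=\|\xi\|^2$. By (9) and the definition of $h$,

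$$\|q\|\le\sigma/2,\qquad \sigma+\|p\|^2-2\langle r,q\rangle=\tfrac12\xi^TH_g(u)\xi\ge-h\sigma. \tag{12}$$

Since $\nabla g_k(u)=2u-2(1-k^2)J(u)^Tr$, the left side of the lemma is

$$E=\|u\|^2+\sigma+\|r-p-q\|^2+2(1-k^2)\langle r,p\rangle.$$

Expanding both sides verifies the identity

$$
\begin{aligned}
\|r-p-q\|^2+2(1-k^2)\langle r,p\rangle
={}&(1-k^3)\|r\|^2+(1-k)\big(\|p\|^2-2\langle r,q\rangle\big)\\
&-\frac{1-k}k\|q\|^2+\frac1k\|q+kp-k^2r\|^2.
\end{aligned}
$$

Drop the last square, apply (12), and use $\|u\|^2\ge(1-k^3)\|u\|^2$. This gives

$$E\ge(1-k^3)g(u)+k\sigma-(1-k)h\sigma-\frac{1-k}{4k}\sigma^2.$$

Next, $h\sigma\le Nh^2+\sigma^2/(4N)$ and $(1-k)N=1-k^3$. Also, since $N+k=(1+k)^2$,

$$\frac{1-k}4\Big(\frac1k+\frac1N\Big)=\frac{\Delta}{4kN}=\frac k{2t(k)}.$$

Therefore

$$
\begin{aligned}
E&\ge(1-k^3)\big(g(u)-h^2\big)+k\sigma-\frac{k\sigma^2}{2t(k)}\\
&=(1-k^3)\big(g(u)-h^2\big)+\frac{k\,t(k)}2-\frac k{2t(k)}\big(\sigma-t(k)\big)^2.
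\end{aligned}
$$

Finally, $k\,t(k)/2=k^3N/\Delta=(1-k^3)k^3/(1-k^2)^2$. ∎

## Appendix B. Proof of Theorem 1

Let $u^*$ minimize $g$, and put $g^*=g(u^*)$. The proof has five steps.

**Step 1: the effect of preconditioning.** If $\phi+y^*$ minimizes $f$, then $\|y^*\|^2\le v$ and $\|\psi_0-L_0y^*-\mathcal A(y^*,y^*)\|\le\sqrt v$. Hence $\|\psi_0-L_0y^*\|\le\sqrt v+v/2\le3v/2$, and

$$f^*\le g^*\le f^*+\tfrac94\epsilon v\le R. \tag{13}$$

In particular, $\|u^*\|\le\sqrt R$ and $\|y_0\|\le\gamma\le\sqrt R$. If $\|u\|\le2\sqrt R$, then $\|y(u)\|\le3\sqrt R$, and so

$$\|J(u)\|\le\|L_0W^{-1/2}\|+\|2A_{y(u)}\|\le\omega^{-1/2}+3\sqrt R\le K\sqrt R. \tag{14}$$

**Step 2: the shrinking ball.** Suppose, for a contradiction, that every recorded candidate has $g$-value greater than $F(g^*)+\epsilon R^2$. We show by induction that

$$\|u-u^*\|^2\le T \tag{15}$$

throughout the run. This holds initially. It implies $\|u\|\le2\sqrt R$, so the test in step 5 always succeeds.

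Consider an update, so that $\theta R<T\le R$ and $t(k)=T$. By (14) and (15), $\|r(u)\|\le\sqrt R+K\sqrt{RT}$. By (10), we have both $1-k^2\le3/T$ and $1-k^2\le\sqrt{1-k^2}\le\sqrt{3/T}$. Since $K\ge4$, it follows that

$$(1-k^2)\|r(u)\|\le(\sqrt3+3K)\sqrt{R/T}\le4K/\sqrt\theta.$$

Consequently,

$$\|\nabla g_k(u)\|\le4\sqrt R+8K^2\sqrt{R/\theta}\le9K^2\sqrt{R/\theta},\qquad \eta^2\|\nabla g_k(u)\|^2\le\tfrac16\eta\epsilon R. \tag{16}$$

Put $\xi=u^*-u$ and $\sigma=\|\xi\|^2\le T$. Lemma 1 and our supposition give $g(u)-h(u)^2>F(g^*)+\epsilon R^2$. By (4),

$$(1-k^3)\Big[F(g^*)+\frac{k^3}{(1-k^2)^2}\Big]\ge g^*.$$

By (10), $1-k^3\ge1-k^2\ge2/(3R)$. Lemma 2 now yields

$$\langle\nabla g_k(u),\xi\rangle\le-(1-k^3)\epsilon R^2+\frac k{2T}(T-\sigma)^2\le-\tfrac23\epsilon R+\tfrac12(T-\sigma).$$

For the next iterate $u'=u-\eta\nabla g_k(u)$, this inequality, (16) and $\eta\le1$ give

$$\|u^*-u'\|^2\le\sigma+\eta(T-\sigma)-\tfrac43\eta\epsilon R+\tfrac16\eta\epsilon R\le T-\tfrac76\eta\epsilon R. \tag{17}$$

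Since $T$ decreases by only $\eta\epsilon R$, (15) is preserved.

**Step 3: the last iterate.** The run ends with $\|u-u^*\|^2\le\theta R$. By (14), the map $u\mapsto(u,r(u))$ is $K\sqrt{2R}$-Lipschitz on the ball of radius $2\sqrt R$. Thus

$$\sqrt{g(u)}\le\sqrt{g^*}+\sqrt2K\sqrt\theta\,R=\sqrt{g^*}+\tfrac{\sqrt2}4\epsilon R.$$

Squaring and using $\sqrt{g^*}\le R$ gives $g(u)\le g^*+\epsilon R^2$. By Lemma 1, one of the last two candidates contradicts the supposition.

Hence $g(\hat u)\le F(g^*)+\epsilon R^2$. By (8), (13) and Proposition 1(4),

$$f(\hat\tau)\le F(f^*)+2R\cdot\tfrac94\epsilon v+\epsilon R^2=F(f^*)+34\epsilon v^2.$$

There are at most $\lceil1/(\eta\epsilon)\rceil=O(\epsilon^{-7})$ updates. The preconditioner needs one query at $\phi$. After that, a query at $\tau(u)$ determines $g(u)$, $\nabla g_k(u)$ and $H_g(u)$, so each iterate and its candidates need three queries. This proves (a).

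**Step 4: removing the bound $v$.** Run the algorithm with tolerance $\epsilon/1224$ for $v=1,2,4,\dots$, ending with the first $v\ge f(\phi)$. Return the output with the smallest value of $f$. One of the runs has

$$\max\{1,f^*\}\le v\le2\max\{1,f^*\}.$$

For that run, Proposition 1(3) gives $v^2\le36\max\{1,F(f^*)\}$. Its error is therefore at most $\epsilon\max\{1,F(f^*)\}$, as required.

**Step 5: finite precision.** Each run stops when it leaves the ball of radius $2\sqrt R$. All quantities that occur are therefore at most exponential in a polynomial of the input length and $\log(1/\epsilon)$. Computing $W^{-1/2}$, $k$ and each iterate to polynomially many bits changes the left side of (17) by less than $\eta\epsilon R/6$, so (15) still holds.

At the same precision, an approximate smallest eigenvalue and a vector with a nearly minimal Rayleigh quotient give a candidate of value at most $g(u)-h(u)^2+\epsilon$. This error, and the rounding of the output, add $O(\epsilon)$ to the final bound. Dividing $\epsilon$ by a constant absorbs them. ∎

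## Appendix C. Proof of Lemma 3

By continuity, choose $v'\in(1,v)$ with $F(v')\ge F(v)-\epsilon/4$. Let $k\in(0,1)$ be the maximizer in (4) for $v'$, and put $t=t(k)$. By (7),

$$\frac{v'}{1-k^3}=\frac{(1+k)(3+k^2)N}{3\Delta^2}.$$

We also have $1/(1-k^2)^2=(1+k)^2/\Delta^2$. Substituting both in (4) and (6) gives

$$F(v')=\frac{3+6k+7k^2+2k^3-4k^4-2k^5}{3\Delta^2},\qquad F(v')-v'=\frac{k^5(1+k)(N+3)}{3\Delta^2}. \tag{18}$$

**Step 1: the parameters.** Define positive numbers $a,b,\rho,\mu$ by

$$b^2=\frac{2k^2(1+k)}{3N}<1,\qquad a^2=1-b^2,\qquad \rho=\frac{aN}\Delta,\qquad \mu=\frac{b\sqrt t}{2k}.$$

Set $h=\rho a-1-\mu^2$. Since $\mu^2=b^2N/(2\Delta)$,

$$h=\frac N\Delta\Big(1-\frac32b^2\Big)-1=\frac{k^2}\Delta.$$

Comparing with (18), we obtain

$$\rho^2-h^2=\frac{3N^2-2k^2(1+k)N-3k^4}{3\Delta^2}=F(v') \tag{19}$$

and

$$\mu b\,t^{3/2}-\Big(\frac t2-h\Big)^2=\frac{4k^5(1+k)N}{3\Delta^2}-\frac{k^6(1+k)^2}{\Delta^2}=F(v')-v'. \tag{20}$$

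**Step 2: the objective.** For a large constant $\Lambda\ge1$, first take

$$(c_1,\dots,c_5)=(\Lambda,\ \rho,\ a/2,\ b/2,\ \mu/\Lambda).$$

Write $\tau_0=\Lambda+\zeta$ and $\mu_\zeta=\mu(1+\zeta/\Lambda)$. Because $C$ is spherical,

$$f(\tau)=\zeta^2+\|u\|^2+\Big(\rho-\frac a2\|u\|^2\Big)^2+\mu_\zeta^2\|u\|^2-\mu_\zeta bP(u)+\frac{b^2}4\|u\|^4.$$

Using $a^2+b^2=1$, the definition of $h$, and (19), this becomes

$$f(\tau)=F(v')+\zeta^2+\Big(\frac{\|u\|^2}2-h\Big)^2+(\mu_\zeta^2-\mu^2)\|u\|^2-\mu_\zeta bP(u). \tag{21}$$

If $P(u_0)=1$ for a unit vector $u_0$, take $\zeta=0$ and $u=\sqrt t\,u_0$. By (20), $f(\tau)=v'$.

Now suppose $|P(u)|\le\delta\|u\|^3$. If $\zeta^2+\|u\|^2\ge F(v')$, then $f(\tau)\ge F(v')$ by (1). Otherwise, the last two terms of (21) are $O(1/\Lambda+\delta)$, with a constant depending only on $v'$. In both cases,

$$f(\tau)\ge F(v')-\epsilon/4\ge F(v)-\epsilon/2$$

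once $\Lambda$ is large and $\delta$ is small.

**Step 3: normalization.** The triangle inequality gives

$$\|\mathcal A(\tau,\tau)\|\le\frac12\|u\|^2+\frac\mu\Lambda|\tau_0|\|u\|\le\frac12\Big(1+\frac\mu\Lambda\Big)\|\tau\|^2.$$

Apply the rescaling (3) with $\kappa=1+2\mu/\Lambda$, where $\Lambda$ is also large enough that $\kappa^2v'<v$. The rescaled instance still has the form (11), and it satisfies (2) with a constant strictly below $1/2$. Values of $f$ are multiplied by $\kappa^2>1$, and the condition in (c) is invariant under scaling. Taking $\delta$ small enough gives (a), (b) and (c). ∎

## Appendix D. Proof of Theorem 2

Let $m=d-1$, and identify $\mathbb R^{m'}$ with the symmetric $m\times m$ matrices under the Frobenius norm. Then $s=1+m+m(m+1)/2=(d^2+d)/2$. For a unit vector $w\in\mathbb R^m$, define

$$C^0(u)=(0,\ uu^T),\qquad C^w(u)=\big(\langle w,u\rangle^2w,\ \ uu^T-\langle w,u\rangle^2ww^T\big).$$

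Both maps are spherical, since $\|uu^T-\langle w,u\rangle^2ww^T\|_{\rm F}^2=\|u\|^4-\langle w,u\rangle^4$. The cubic form of $C^w$ is $\langle w,u\rangle^3$.

Let $\mathcal A^0$ and $\mathcal A^w$ be the tensors given by Lemma 3. The two instances have the same $\phi$ and $\psi$, and

$$\mathcal A^w(\tau,\tau')-\mathcal A^0(\tau,\tau')=c_4\langle w,u\rangle\langle w,u'\rangle\,e_w,\qquad e_w=(0,\ w,\ -ww^T).$$

Consider a query $\tau=(\tau_0,u)$ with $u\perp w$. The display shows that $A_\tau$ is the same for both tensors, and hence so is the residual $\psi-\mathcal A(\tau,\tau)$. The second block of this residual is a multiple of $u$, and its third block is a multiple of $uu^T$. It is therefore orthogonal to $e_w$. By (5), the two Hessians agree as well.

Run the algorithm on $\mathcal A^0$ and collect its first $d-2=m-1$ queries, or all of them if it stops earlier. Choose a unit vector $w$ orthogonal to their $u$-components. By induction, the algorithm makes the same queries on $\mathcal A^w$, and the cubic form vanishes at each of them. By Lemma 3, this instance is normalized and has $f^*\le v$, while each of these queries has $f(\tau)\ge F(v)-\epsilon/2$. ∎

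## Appendix E. Proof of Theorem 3

Take $\delta$ from Lemma 3. Let $M$ be given by Theorem A, applied with $\delta^2$ in place of $\delta$. Put $S=M^{1/2}$ and $S'=(I-M)^{1/2}$.

**Step 1: a spherical map.** Let $u=(x,y,z)\in\mathbb C^n\times\mathbb C^n\times\mathbb C^{n^2}$. We regard this space as $\mathbb R^m$, where $m=2n^2+4n$, with the inner product $\operatorname{Re}(u^*u')$. Write the vector $Sz$ as an $n\times n$ matrix $Z$, and define

$$C_1(u)=\sqrt3\,\big(Z\bar y,\ \ Z^T\bar x,\ \ S(x\otimes y)\big).$$

Let $C_2(u)$ be the concatenation of the following blocks, in which $1\le i\le n$ and $1\le j<l\le n$:

$$\sqrt3\,S'(x\otimes y),\qquad\sqrt3\,(S'z)\otimes y,\qquad\sqrt3\,(S'z)\otimes x,$$

$$\sqrt3\,(Z_{ij}y_l-Z_{il}y_j)_{i,\,j<l},\qquad\sqrt3\,(Z_{ji}x_l-Z_{li}x_j)_{i,\,j<l},$$

$$\tfrac1{\sqrt2}\big(\|x\|^2-\|y\|^2,\ \ \|y\|^2-\|z\|^2,\ \ \|z\|^2-\|x\|^2\big).$$

The real and imaginary parts of all entries are quadratic forms in $u$. Counting real coordinates gives $m'=6n^3+3$.

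Lagrange's identity, applied to each row of $Z$, gives

$$\|Z\bar y\|^2+\sum_{i,\,j<l}|Z_{ij}y_l-Z_{il}y_j|^2=\|Sz\|^2\|y\|^2.$$

The same identity holds for the columns of $Z$ and the vector $x$. Since $S^2+S'^2=I$, the squared norms of all blocks of $C$ except the last add up to

$$3\big(\|x\|^2\|y\|^2+\|y\|^2\|z\|^2+\|z\|^2\|x\|^2\big).$$

Adding the last block gives $(\|x\|^2+\|y\|^2+\|z\|^2)^2$. Thus $C$ is spherical.

**Step 2: its cubic form.** The three blocks of $C_1$ contribute equally to $\langle u,C_1(u)\rangle$, so

$$P(u)=3\sqrt3\,\operatorname{Re}\big(z^*S(x\otimes y)\big).$$

On the unit sphere, $\|x\|\|y\|\|z\|\le3^{-3/2}$, with equality when the three norms are equal. Maximizing over the directions of $x,y,z$ gives

$$\|P\|=\max_{\|x\|=\|y\|=1}\|S(x\otimes y)\|=\sqrt{h_{\rm Sep}(M)}.$$

By Lemma 3, the instance (11) has $f^*\le v-\delta$ if the formula is satisfiable, and $f^*\ge F(v)-\epsilon/2$ otherwise. Its dimensions are $d=2n^2+4n+1$ and $s=6n^3+2n^2+4n+4\le d^2/2$.

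**Step 3: rational data.** For a small constant $\delta'>0$, round the data so that $\phi$ and $\psi$ move by at most $\delta'$ and $\mathcal A(\tau,\tau)$ moves by at most $\delta'\|\tau\|^2$. Entrywise accuracy $1/\mathrm{poly}(n)$ is enough. The matrices $S$ and $S'$ can be computed to this accuracy in polynomial time, because $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$ for positive semidefinite $X$ and $Y$.

By Lemma 3(a), the rounded instance is normalized if $\delta'\le\delta$. For either instance, a minimizer satisfies $\|\tau-\phi\|^2\le f(\phi)$, so it lies in a ball whose radius depends only on $v$ and $\epsilon$. On that ball the two objectives differ by $O(\delta')$. For small $\delta'$, the rounded instance therefore has $f^*\le v$ if the formula is satisfiable, and $f^*>F(v)-\epsilon$ otherwise.

**Step 4: running time.** The input length satisfies $\log\ell\le\sqrt{n_c}\,\mathrm{polylog}\,n_c$. An algorithm with the stated running time would decide 3-SAT in time

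$$\exp\big(n_c^{1-\nu/2}\,\mathrm{polylog}\,n_c\big)=2^{o(n_c)},$$

contrary to ETH. The last assertion follows because evaluating $f$ at the returned point would distinguish the two cases. ∎
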